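# The submodular secretary problem without random order: anytime selection from stationary streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study irrevocable selection with a submodular objective from a stream that has no known end. For a fixed $L$ and every $n$, at most $n/L$ of the first $n$ items may be selected, and the selection is compared with the best set of at most that size among these items. Existing guarantees for this anytime problem assume a uniformly random order. We show that, asymptotically, stationarity is enough.

Our algorithm evaluates one marginal contribution per item. On every stationary stream whose item values have a finite mean, it almost surely obtains $1/2$ of the optimum of a monotone objective, up to an additive $o(n)$. For non-monotone objectives and distinct items, a randomized version obtains $1/4$ in expectation over its coins. Under a mild mixing condition, the ratios $1/2-\epsilon$ and $1/4-\epsilon$ hold with no additive term, with probability tending to one. Both constants are optimal as $L$ grows, even with unlimited resources and knowledge of the law of the stream.

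Without mixing, no purely multiplicative ratio independent of $L$ holds at all large times. Nevertheless, for monotone objectives with item values at most 1, a second rule has ratio $9/80-o(1)$ on every stationary stream, on average over time scales and up to an additive constant.

## 1 Introduction

In the classical Secretary Problem (Dynkin, 1963), items arrive in a random order and each must be accepted or rejected on arrival. In the Submodular Secretary Problem (Gupta et al., 2010; Bateni et al., 2013), up to $k$ items may be accepted, and a submodular function $f$ gives the value of the accepted set.

Hess and Sabato (2017) considered this problem for systems that run for a long time. Their algorithm, CSS, selects at most one item in each segment of $L$ arrivals and evaluates one marginal contribution per item. It is an *anytime* algorithm: after $t$ segments it is $0.1933$-competitive with the best $t$ items seen so far.

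For a long-running system, the hardest assumption to justify is the random order. Requests to a server come in sessions, and sensor readings are correlated and seasonal. The assumption cannot simply be dropped. If the valuable items are the first $n/L$, an algorithm that selects at rate $1/L$ gets only a $1/L$ fraction of them.

In this work we assume only that the stream is *stationary*, meaning that its law does not depend on when we start observing it. This allows dependence at every distance. For instance, every valuable item may be preceded by decoys that overlap with it. The next item is then no longer a uniform sample of the remaining ones, which is the property that random-order analyses use.

**Our contribution.** We propose an algorithm, PBS (Price By Slack), which compares the marginal contribution of each item to a price that depends on two counters. For item values with a finite mean, we prove the following.

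- On every stationary stream, PBS has ratio $1/2$ for monotone objectives and $1/4$ for general ones, up to an additive $o(n)$ (Theorem 3.1).
- If dependence decays at a polylogarithmic rate, the ratios $1/2-\epsilon$ and $1/4-\epsilon$ hold with probability tending to one, however slowly the optimum grows (Theorem 3.2).
- As $L$ grows, no online algorithm improves on either constant (Theorem 3.3).

The remaining case is a sublinear optimum together with long-range dependence. Here every algorithm can fail at infinitely many times (Proposition 3.4). For monotone objectives with item values at most 1, we show that a constant ratio still holds on average over time scales, up to an additive constant (Theorem 3.5). This covers an adversarial cyclic order in which only the starting point is random.

The main difficulty is that items interact at any distance, so the optimum does not decompose over time. It could be concentrated exactly where the price is high. We use the subadditive ergodic theorem to show that the sets maximizing $f(O)-p|O|$ are evenly spread in time, for suitable values of $p$. A slowly moving price charges such a set only the average price per item.

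**Structure of paper.** Section 2 defines the setting and Section 3 states the results. PBS is presented in Section 4 and analyzed in Section 5. Section 6 treats slowly growing optima, Section 7 proves the impossibility results, and Section 8 concludes. Appendix A contains deferred proofs.

### Related work

Under a random order, the ratio for monotone objectives was improved by Feldman et al. (2011) and by Kesselheim and Tönnis (2016). The strongest results are those of Abdi et al. (2026). For known $n$ they obtain $1/e$ for every $k$, and the optimal limit $1-1/e$ with $4n+1$ queries. For general objectives they place the limit strictly between $1/e$ and $1/2$.

Their price is exponential in the number of selections, as is ours. Such prices go back to Awerbuch et al. (1993). Adapting the argument of Abdi et al., we check in Appendix A that PBS also reaches $1-1/e$ on infinite exchangeable streams, for monotone objectives whose item values have a finite variance.

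Kesselheim et al. (2015) study secretary problems under orders that are only locally uniform. Balseiro et al. (2023) analyze price updates for mixing and periodic inputs, with rewards that add over time. Flaspohler et al. (2017) study irrevocable submodular selection from approximately periodic streams. We are not aware of an earlier guarantee for submodular objectives on arbitrary stationary streams.

If the optimal value and the total budget are known, a fixed threshold gives $1/2$ for monotone objectives in any order (see Badanidiyuru et al., 2014). Here neither is known, and the constraint applies to every prefix. Handling non-monotonicity by subsampling follows Feldman et al. (2017). Our hard streams adapt the adversarial-order barriers of $1/2$ (Feldman et al., 2020) and $1/4$ (Buchbinder et al., 2015). The latter paper also uses thresholds proportional to the current value, as we do in Section 6. Rubinstein and Zhao (2022) average offline approximation ratios over a range of budgets.

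## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. Items belong to a standard Borel space. The objective $f$ is a measurable, nonnegative, submodular function on finite sets of items, with $f(\emptyset)=0$. Such a function is subadditive. We write $f_A(x)=f(A\cup\{x\})-f(A)$.

A *stream* is a random sequence $x_1,x_2,\dots$ of distinct items. For monotone $f$, distinctness is no restriction, since each item can be given an independent uniform tag that $f$ ignores. We identify a set of indices with the corresponding set of items. The *value* of item $i$ is $v_i=f(\{x_i\})$.

Fix an integer $L\ge1$. An anytime algorithm decides irrevocably on each item when it arrives. The set $S_n$ that it selects from the first $n$ items must satisfy $|S_n|\le n/L$ for every $n$. It is compared with
$$\mathrm{OPT}_n=\max\{f(O): O\subseteq[n],\ |O|\le n/L\}.$$

The stream is *stationary* if $(x_2,x_3,\dots)$ has the same law as $(x_1,x_2,\dots)$. Its mixing coefficient $\beta(d)$ is the supremum, over $j$, of the total variation distance between the joint law of $(x_i)_{i\le j}$ and $(x_i)_{i>j+d}$ and the product of their laws. We call the stream *weakly dependent* if $\beta(d)\ln^6 d\to0$. This includes all functions of stationary, geometrically ergodic Markov chains.

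We use Birkhoff's ergodic theorem and the following two results.

**Theorem 2.1** (Kingman, 1968). *Let the stream be stationary. For each finite interval $I$, let $Y_I\ge0$ be a function of the items in $I$, the same function for all intervals of the same length. Suppose that $\mathbb E Y_{[1]}<\infty$, and that $Y_{I\cup I'}\le Y_I+Y_{I'}$ for adjacent intervals. Then $Y_{[n]}/n$ converges, almost surely and in $L^1$, to a shift-invariant random variable.*

**Lemma 2.2** (Buchbinder et al., 2014). *Let $h$ be nonnegative and submodular. If a random set $S$ contains each element with probability at most $1/2$, then $\mathbb E h(S)\ge h(\emptyset)/2$.*

## 3 Main results

PBS has one parameter $\kappa$. We set $\kappa=1$ for monotone objectives and $\kappa=1/2$ for general ones. Let $g_n$ be the expectation of $f(S_n)$ over the coins of PBS, with the stream held fixed. For $\kappa=1$ the algorithm is deterministic, so $g_n=f(S_n)$.

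**Theorem 3.1.** *On every stationary stream with $\mathbb E v_1<\infty$, almost surely*
$$g_n\ \ge\ \frac\kappa2\,\mathrm{OPT}_n-o(n).$$

The optimum of a submodular function may grow sublinearly, or stay bounded. The next theorem covers these cases as well.

**Theorem 3.2.** *On every weakly dependent stationary stream with $\mathbb E v_1<\infty$, and for every $\epsilon>0$,*
$$\lim_{n\to\infty}\mathbb P\Big[g_n\ge\Big(\frac\kappa2-\epsilon\Big)\mathrm{OPT}_n\Big]=1.$$

In the next two statements, the online algorithm may be randomized, may use unlimited computation, and may know $f$, $n$ and the law of the stream.

**Theorem 3.3.** *For every $\epsilon>0$ and every sufficiently large $L$, there are a stationary stream with exponentially decaying $\beta$, a monotone objective with $v_i\le1$, and a number $c>0$, such that $\liminf \mathrm{OPT}_n/n\ge c$ almost surely, while every online algorithm has*
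$$\limsup_{n\to\infty}\mathbb E f(S_n)/n\le(1/2+\epsilon)\,c.$$
*For general objectives, the same holds for every $L$, with $1/4$ in place of $1/2$.*

The dependence assumption cannot be removed from Theorem 3.2.

**Proposition 3.4.** *For all positive integers $N$ and $L\ge N^2$, there are a stationary stream and a monotone objective, with $v_i\le 1$ and $\mathrm{OPT}_n\to\infty$, on which every online algorithm has $\liminf_n\mathbb E[f(S_n)/\mathrm{OPT}_n]\le3/N$.*

However, the bad times cannot occupy almost all time scales.

**Theorem 3.5.** *There is a deterministic anytime algorithm, with one marginal evaluation per item, that has the following guarantee. Let the stream be stationary, let $f$ be monotone, and let $v_i\le1$ for all $i$. For $k\ge2$, draw $t\in[k]$ independently of the stream, with probability proportional to $1/t$. Then*
$$\mathbb E\left[\frac{2+f(S_{tL})}{2+\mathrm{OPT}_{tL}}\right]\ \ge\ \frac9{80}-O\Big(\frac1{\ln k}\Big),$$
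*where the hidden constant is absolute.*

This bound is uniform over streams, so it applies to finite inputs. Suppose that an adversary arranges $kL$ items on a cycle, and the algorithm starts at a uniformly random position. Repeating the cycle with fresh tags gives a stationary stream, and the theorem concerns only the first lap.

All of our guarantees are asymptotic. They do not improve on the random-order results for small $k$.

## 4 The PBS algorithm

When item $i$ arrives, the *slack* is the unused budget $s_i=i/L-|S_{i-1}|$. The price decreases exponentially with the slack, on the scale
$$R_i=\frac{i+8}{\ln^2(i+8)}.$$
Note that $1\le R_i\le 2i$ and $0\le R_{i+1}-R_i\le1/\ln^2(i+8)$.

**Algorithm 1** PBS

> **Input:** $L$, and $\kappa\in\{1,1/2\}$.
>
> 1. $S_0\leftarrow\emptyset$.
> 2. **for** $i=1,2,\dots$ **do**
> 3. &emsp; $s_i\leftarrow i/L-|S_{i-1}|$ and $p_i\leftarrow i\cdot\exp(-s_i/R_i)$.
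> 4. &emsp; Evaluate $m_i=f_{S_{i-1}}(x_i)$.
> 5. &emsp; **if** $s_i\ge1$ and $m_i>p_i$ **then** select $x_i$ with probability $\kappa$.
> 6. **end for**

The test $s_i\ge1$ ensures that $|S_n|\le n/L$. Apart from the selected set, PBS keeps only $i$ and $|S_i|$. If an external oracle performs the comparison in line 5, the state takes $O(\log n)$ bits.

The choice of $R_i$ balances two needs. It is nearly linear in $i$, so the price barely moves over long intervals. It is also $o(i/\ln i)$, so a vanishing fraction of the budget suffices to move the price over a polynomial range.

## 5 Analysis

In Section 5.1 we prove an inequality that holds for every input sequence. It is useful when the comparison set is evenly spread in time. We find such sets for stationary streams in Section 5.2, and for weakly dependent streams in Section 5.3.

### 5.1 A bound that holds for every order

In this subsection the stream is fixed, and expectations are over the coins. Let $a_i\in\{0,1\}$ indicate that $x_i$ is selected, and set
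$$P_n=\sum_{i\le n}a_ip_i,\qquad q_i=\mathbb E p_i,\qquad Q_n=\frac1L\sum_{i\le n}q_i .$$
Each selected item contributes more than its price, so $P_n\le f(S_n)$. The first lemma says that the prices paid cover the cost of buying at rate $1/L$ throughout. It is proved in Appendix A.

**Lemma 5.1.** *For every $\epsilon\in(0,1]$ there is $C=C(\epsilon,L)$ such that, in every run and for every $n$,*
$$\frac1L\sum_{i\le n}p_i\le(1+\epsilon)P_n+C.$$
*In particular, $Q_n\le(1+\epsilon)g_n+C$.*

The second lemma says that the price moves slowly.

**Lemma 5.2.** *Let $I\subseteq[n]$ be an interval, let $q_I$ be the average of $q_i$ over $I$, and let $\gamma=\exp\big(3(1+\ln n)|I|/R_{\min I}\big)$. Then $q_i\le\gamma q_I+n^{-2}$ for all $i\in I$.*

*Proof.* Let $i,j\in I$, $w=|I|$ and $y_i=s_i/R_i$. Both $s$ and $R$ change by at most 1 per step, so
$$y_j\le\frac{y_i(R_j+w)+w}{R_j}=y_i+\frac{(1+y_i)w}{R_j}.$$
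If $p_i>n^{-2}$, then $y_i<3\ln n$. Also $i/j\le e^{w/j}\le e^{2w/R_j}$. In this case $p_i/p_j=(i/j)e^{y_j-y_i}\le\gamma$. Hence $p_i\le\gamma p_j+n^{-2}$ in every case. Average over $j$ and over the coins. $\square$

An item whose marginal contribution exceeds its price may be rejected for lack of slack. To account for this, let $z_i=v_i\mathbb 1[v_i>i/e]$ and $Z=\sum_i z_i$. On a stationary stream with $\mathbb E v_1<\infty$, the Borel–Cantelli lemma gives $v_i=o(i)$ almost surely, so $Z<\infty$.

**Lemma 5.3.** *For every $O\subseteq[n]$ that does not depend on the coins,*
$$\kappa f(O)\le2g_n-\mathbb EP_n+\sum_{i\in O}\big(\min(q_i,v_i)+z_i\big).$$

*Proof.* Let $\sigma_i=(m_i-p_i)^+\mathbb 1[s_i\ge1]$. We claim that
$$m_i\le\min(p_i,v_i)+\sigma_i+z_i.$$
Since $m_i\le v_i$, this is clear if $m_i\le p_i$ or $s_i\ge1$. Otherwise $v_i\ge m_i>p_i\ge i/e$, so $z_i=v_i\ge m_i$.

By submodularity,
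$$f(S_n\cup O)\le f(S_n)+\sum_{i\in O\setminus S_n}m_i\le f(S_n)+\sum_{i\le n}(1-a_i)\sigma_i+\sum_{i\in O}\big(\min(p_i,v_i)+z_i\big).$$
When $\sigma_i>0$, the item is selected with conditional probability $\kappa\ge1/2$. Therefore
$$\mathbb E\sum_{i\le n}(1-a_i)\sigma_i\le\mathbb E\sum_{i\le n}a_i\sigma_i=g_n-\mathbb EP_n.$$
Also $\mathbb E\min(p_i,v_i)\le\min(q_i,v_i)$. Finally, $\mathbb Ef(S_n\cup O)\ge\kappa f(O)$. This follows from monotonicity if $\kappa=1$, and from Lemma 2.2 applied to $f(\cdot\cup O)$ if $\kappa=1/2$. $\square$

Lemma 5.1 gives $\mathbb EP_n\ge Q_n-\epsilon g_n-C$. Substituting this in Lemma 5.3,
$$\kappa f(O)\le(2+\epsilon)g_n+\sum_{i\in O}\min(q_i,v_i)-Q_n+C+Z. \tag{1}$$

### 5.2 Stationary streams

For a finite interval $I$ and a real $p$, define the *profit*
$$\pi_I(p)=\max_{O\subseteq I}\big(f(O)-p|O|\big).$$
It is nonnegative and convex in $p$, with slopes in $[-|I|,0]$. It is subadditive in $I$, because $f$ is subadditive. By Theorem 2.1, for each rational $p$ the ratio $\pi_{[n]}(p)/n$ converges, almost surely and in $L^1$, to a shift-invariant limit $\pi(p)$.

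Split the positive integers into consecutive intervals of length $w$. Let $\mathcal I(n,w)$ be the set of those contained in $[n]$. The next lemma shows that near any given price there is one whose profit maximizers are evenly spread.

**Lemma 5.4.** *On a stationary stream with $\mathbb Ev_1<\infty$, the following holds almost surely. For every real $p_0\ge0$ and integer $N\ge1$, there are $p\in[p_0,p_0+1/N]$, $\rho\in[0,1]$ and $w$, such that any sets $O_n$ attaining $\pi_{[n]}(p)$ satisfy*
$$\sum_{I\in\mathcal I(n,w)}\big|\,|O_n\cap I|-\rho w\,\big|\le\frac{3n}N+o(n).$$

*Proof.* For rational $p$ and $\delta>0$, and an interval $I$ of length $w$, let
$$\Delta_I=\sum_{p'\in\{p-\delta,\,p,\,p+\delta\}}|\pi_I(p')-w\pi(p')|.$$
Since $\pi$ is shift-invariant, Birkhoff's theorem applies to $\Delta_I$ under the shift by $w$. Thus $\frac1n\sum_{I\in\mathcal I(n,w)}\Delta_I$ converges almost surely to a limit $D_w$, with $\mathbb ED_w=\mathbb E\Delta_{[w]}/w$. By the $L^1$ convergence above, $\mathbb ED_w\to0$. Fatou's lemma then gives $\liminf_wD_w=0$ almost surely. Fix a realization on which these statements hold for all rational $p$ and $\delta$, and on which $v_i=o(i)$.

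Let $\delta=N^{-2}$. For $p\in\delta\mathbb Z$, set $\rho(p)=(\pi(p)-\pi(p+\delta))/\delta$. By convexity, $\rho(\cdot)$ is nonincreasing, and it takes values in $[0,1]$. Hence one of the $N$ smallest grid points $p\ge p_0$ satisfies
$$\rho(p-\delta)-\rho(p)\le1/N.$$
Fix this $p$, let $\rho=\rho(p)$, and choose $w$ with $D_w\le\delta/N$.

For $I\in\mathcal I(n,w)$, let $O_I=O_n\cap I$. Define its shortfall
$$\xi_I=\pi_I(p)-\big(f(O_I)-p|O_I|\big)\ge0.$$
The items in the last, incomplete interval have total value $o(n)$. By subadditivity,
$$\pi_{[n]}(p)\le\sum_I(\pi_I(p)-\xi_I)+o(n)\le n\pi(p)+\sum_I\Delta_I-\sum_I\xi_I+o(n).$$
The left side is $n\pi(p)+o(n)$, so $\sum_I\xi_I\le\sum_I\Delta_I+o(n)$. It follows that
$$\frac1\delta\sum_I(\Delta_I+\xi_I)\le\frac{2n}N+o(n).$$

The set $O_I$ is also available at the prices $p\pm\delta$. Hence $\pi_I(p\pm\delta)\ge\pi_I(p)-\xi_I\mp\delta|O_I|$, which gives
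$$w\rho(p)-\frac{\Delta_I+\xi_I}\delta\ \le\ |O_I|\ \le\ w\rho(p-\delta)+\frac{\Delta_I+\xi_I}\delta.$$
So $\big||O_I|-\rho w\big|\le w/N+(\Delta_I+\xi_I)/\delta$. Summing over $I$ proves the lemma. $\square$

*Proof of Theorem 3.1.* By Birkhoff's theorem, the limits $\mu_K=\lim_n\frac1n\sum_{i\le n}(v_i-K)^+$ exist and are finite for all integers $K\ge0$. They decrease in $K$ and their expectations tend to zero, so $\mu_K\to0$ almost surely. Fix a realization on which this holds, $Z<\infty$, and the conclusion of Lemma 5.4 holds.

We have $g_n\le\mu_0n+o(n)$. By Lemma 5.1, the average price $\frac1n\sum_{i\le n}q_i$ is bounded. It therefore suffices to prove the theorem along each subsequence on which this average converges. Let $\theta$ be its limit.

Fix $K$ and $N$, and apply Lemma 5.4 with $p_0=\theta/\kappa$. For the intervals in $\mathcal I(n,w)$ that start after $\sqrt n$, the factor $\gamma$ of Lemma 5.2 is $1+o(1)$. The other intervals contain $o(n)$ items. Using $\min(q_i,v_i)\le\min(q_i,K)+(v_i-K)^+$, we obtain
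$$
\begin{aligned}
\sum_{i\in O_n}\min(q_i,v_i)&\le\sum_{I\in\mathcal I(n,w)}|O_n\cap I|\min(q_I,K)+\mu_Kn+o(n)\\
&\le\rho\theta n+\Big(\frac{3K}N+\mu_K\Big)n+o(n).
\end{aligned}
$$
Lemma 5.4 also gives $|O_n|\ge\rho n-3n/N-o(n)$. Since $\theta\le\kappa p\le\theta+1/N$,
$$\rho\theta n\le\kappa p|O_n|+\frac{3\theta n}N+o(n),\qquad Q_n\ge\frac{\kappa pn}L-\frac nN-o(n).$$
Substitute these bounds in (1), with $O=O_n$ and $\epsilon=1/N$. This gives
$$\kappa\Big(f(O_n)-p|O_n|+\frac{pn}L\Big)\le2g_n+\Big(\mu_K+\frac{3K+3\theta+\mu_0+1}N\Big)n+o(n).$$
The left side equals $\kappa(\pi_{[n]}(p)+pn/L)$, which is at least $\kappa\,\mathrm{OPT}_n$. Let $N\to\infty$, and then $K\to\infty$. $\square$

### 5.3 Weakly dependent streams

To remove the additive term, we need a spread set that loses only a small fraction of the optimum. Fix $\epsilon\in(0,1)$ and let $\lambda=\lceil\ln n\rceil$. Call $O\subseteq[n]$ *even* if it is covered by disjoint intervals $I\subseteq(n/\lambda,n]$, each satisfying
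$$|I|\le2n/\lambda^5\qquad\text{and}\qquad|O\cap I|\le(1+\epsilon)|I|/L.$$

**Lemma 5.5.** *On a weakly dependent stationary stream, with probability $1-o(1)$ there is an even set $O$ with $f(O)\ge(1-\epsilon)^2\,\mathrm{OPT}_n$.*

*Proof.* Let $M=\lceil1/\epsilon\rceil$, $B=\lambda^6$, $d=\lceil n/(MB)\rceil$ and $b=Md$. By stationarity, we may assume that the stream is defined at all indices greater than $-b$. For $r\in[M]$, define the *pieces*
$$J_j=\big(jb+(r-M)d,\ jb+(r-1)d\,\big],\qquad j=0,\dots,B.$$
They are separated by gaps of length $d$. They cover $[n]$, except for the set $G_r=\{i:\lceil i/d\rceil\equiv r \pmod M\}$.

Let $V_r$ be the largest value of at most $n/L$ items from these pieces, and let $O^*$ attain $\mathrm{OPT}_n$. The sets $G_r$ are disjoint, so submodularity gives $\sum_r\big(f(O^*)-f(O^*\setminus G_r)\big)\le f(O^*)$. Hence $\max_rV_r\ge(1-\epsilon)\mathrm{OPT}_n$. As $M$ is constant, it suffices to fix $r$ and find, with probability $1-o(1)$, an even subset of the pieces with value at least $(1-\epsilon)V_r$.

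Apply the definition of $\beta$ once at each gap. The joint law of the pieces is then within total variation distance $B\beta(d)=o(1)$ of that of independent copies. We may therefore assume that the pieces are i.i.d. Their items are still distinct with probability $1-o(1)$. Generate them in three steps: draw the pieces, fix a set $O$ attaining $V_r$, and permute the pieces uniformly at random.

Before permuting, order $O$ arbitrarily. Give each element a weight equal to its marginal contribution to its predecessors. The weights sum to $V_r$, and they are nonnegative by submodularity and the optimality of $O$. By submodularity again, every subset of $O$ has value at least its weight.

After permuting, group every $\lambda$ consecutive pieces, with the gaps following them, into an interval. Its length is $\lambda b$, which is at most $2n/\lambda^5$ for large $n$. Keep an element of $O$ if it lies in such an interval, the interval is contained in $(n/\lambda,n]$, and the interval holds at most $(1+\epsilon)\lambda b/L$ elements of $O$. The kept set is even.

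Fix $o\in O$. The position of its piece is uniform, so the first two conditions fail with probability $O(1/\lambda)$. Given this position, the other pieces of its interval are sampled without replacement from the remaining $B$. Each of these holds at most $b$ elements of $O$, and on average they hold at most $n/(LB)\le b/L$. The number of elements of $O$ in the interval thus has mean at most $b+\lambda b/L$ and variance at most $\lambda b^2$. By Chebyshev's inequality, the third condition also fails with probability $O(1/\lambda)$.

The expected discarded weight is therefore $O(V_r/\lambda)$, and Markov's inequality completes the proof. $\square$

*Proof of Theorem 3.2.* Let $O$ be even. On its intervals, $R_{\min I}=\Omega(n/\lambda^3)$, so Lemma 5.2 holds with $\gamma=1+O(1/\lambda)$. For large $n$,
$$\sum_{i\in O}q_i\le\gamma(1+\epsilon)Q_n+1\le(1+2\epsilon)Q_n+1.$$
Combine this with (1), Lemma 5.1 and Lemma 5.5. With probability $1-o(1)$,
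$$\kappa(1-\epsilon)^2\,\mathrm{OPT}_n\le(2+5\epsilon)g_n+3C+Z+1.$$
Since $\epsilon$ is arbitrary, this proves the theorem on the event that $\mathrm{OPT}_n\to\infty$.

It remains to treat a bounded optimum. Let $W_j$ be the supremum of $f$ over finite sets of items with indices greater than $j$. Then $\mathrm{OPT}_n$ increases to $W_0$. We have $W_j\le W_0$, and the two have the same law, so $W_j=W_0$ almost surely.

If $W_0<\infty$, then $g_n$ is bounded, and Lemma 5.1 gives $\sum_iq_i<\infty$. By Lemma 5.3, for every $j$,
$$\kappa W_0=\kappa W_j\le2\liminf_ng_n+\sum_{i>j}(q_i+z_i).$$
Letting $j\to\infty$ gives $\liminf_ng_n\ge\kappa W_0/2$, as required. $\square$

## 6 Adapting the price to a slowly growing optimum

In this section we prove Theorem 3.5. With long-range dependence, a single burst can carry most of the optimum, so the algorithm must keep a large slack. We use the rule
$$\text{select } x_i\quad\text{if and only if}\quad m_i>\frac{1+f(S_{i-1})}{s_i}.$$
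Since $m_i\le1$, a selection implies $s_i>1$, so the rule is feasible. The value $f(S_i)$ is the sum of the selected marginal contributions, so no further evaluation is needed.

Let $V_t$ be the largest value of at most $\lfloor t/4\rfloor$ items among the last $\lfloor t/4\rfloor L$ of the first $tL$ items. We compare the algorithm with $V_t$ on every sequence. We then use stationarity to compare $V_t$ with $\mathrm{OPT}_{tL}$. All constants in this section are absolute.

**Lemma 6.1.** *If $f$ is monotone and $v_i\le1$ for all $i$, then on every sequence,*
$$\sum_{t\le k}\frac1t\ln\frac{2+V_t}{2+f(S_{tL})}\le\ln\frac{20}9\cdot\ln k+O(1).$$

*Proof.* For real $u\ge0$, let $S(u)=S_{\lfloor uL\rfloor}$ and $s(u)=u-|S(u)|$. Define
$$\Phi(u)=\big(1+f(S(u))\big)\big(1+s(u)\big).$$
With $F=1+f(S_{i-1})$, a selection changes $\Phi$ from $F(1+s_i)$ to $(F+m_i)s_i$. By the selection rule, this is an increase. Between selections, $\ln\Phi$ has derivative $1/(1+s(u))$. Moreover, $\Phi(0)=1$ and $\Phi(U)\le(1+U)^2$. The nonnegative function $\phi(u)=\frac1{1+s(u)}-\frac1{1+u}$ therefore satisfies
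$$\int_0^U\phi(u)\,du\le\ln(1+U)\quad\text{for all } U. \tag{2}$$

Fix $t\ge4$ and let $d=\lfloor t/4\rfloor$. Let $s_*$ be the smallest $s_i$ in the window that defines $V_t$, attained at time $u_*=i/L\in(3t/4,t]$. A rejected item in this window satisfies $m_i(1+s_i)\le2+f(S_{tL})$. By monotonicity and submodularity,
$$2+V_t\le\big(2+f(S_{tL})\big)\Big(1+\frac d{1+s_*}\Big).$$
The slack grows at rate at most one, so $s(u_*+y)\le s_*+y$ for $y\ge0$. Hence
$$\ln\Big(1+\frac d{1+s_*}\Big)\le\int_{u_*}^{u_*+d}\frac{du}{1+s(u)}\le\ln\frac43+\int_{3t/4}^{5t/4}\phi(u)\,du.$$

Multiply by $1/t$ and sum over $4\le t\le k$. The coefficient of $\phi(u)$ is at most $\ln\frac53+\frac5{4u}$, and it vanishes outside $[3,5k/4]$. By (2) and integration by parts, $\int_3^\infty\phi(u)\,du/u=O(1)$. The sum is thus at most $(\ln\frac43+\ln\frac53)\ln k+O(1)$. The terms with $t<4$ are nonpositive. $\square$

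*Proof of Theorem 3.5.* Let $A(t)=\mathbb E\ln(2+\mathrm{OPT}_{tL})$. This function is nondecreasing, and $A(t)\le\ln(2+t)$. By stationarity, $\mathbb E\ln(2+V_t)=A(\lfloor t/4\rfloor)$.

The increment $A(j)-A(j-1)$ appears in $A(t)-A(\lfloor t/4\rfloor)$ exactly when $j\le t<4j$. Therefore
$$\sum_{t\le k}\frac{A(t)-A(\lfloor t/4\rfloor)}t\le\sum_{j\le k}\big(A(j)-A(j-1)\big)\Big(\ln4+\frac1j\Big)\le\ln4\cdot\ln k+O(1),$$
where the last step uses summation by parts. Adding the expectation of the bound in Lemma 6.1,
$$\sum_{t\le k}\frac1t\,\mathbb E\ln\frac{2+\mathrm{OPT}_{tL}}{2+f(S_{tL})}\le\ln\frac{80}9\cdot\ln k+O(1).$$
Divide by $\sum_{t\le k}1/t$ and apply Jensen's inequality. $\square$

## 7 Limits on all online algorithms

Both parts of Theorem 3.3 use the following construction. A *gadget* is a random sequence of $\ell$ items, together with a submodular function. Concatenate independent gadgets, each with its own uniform tag. After each gadget, insert a worthless item with probability $1/2$. Let $f$ be the sum of the gadget functions.

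The current gadget and the position in it form a Markov chain. The time between the starts of consecutive gadgets is $\ell$ or $\ell+1$. Hence, from every state, a fresh gadget starts exactly $(\ell+1)^2$ steps later with probability bounded below. This is Doeblin's condition, so the stationary version of the stream has exponentially decaying $\beta$. The incomplete gadgets at the two ends of $[n]$ contribute $O(1)$, and we ignore them.

### 7.1 Monotone objectives

We use the nested random sets of Feldman et al. (2020). The algorithm can move budget between gadgets, so we bound its value for every number of selections.

Fix a small $\eta>0$ and let $\tau=\eta^3/2$. Define
$$A_1=1,\qquad\theta_j=2\tau/A_j^2,\qquad A_{j+1}=(1-\theta_j)A_j,$$
and stop at the first $m$ with $A_{m+1}<\eta$. For $j\le m$ we have $\theta_j\le\eta$ and $A_j^2-A_{j+1}^2=2\tau(2-\theta_j)$. Summing over $j$ gives
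$$m\tau\le\frac1{4-2\eta}. \tag{3}$$

Take a finite probability space with independent events $E_{j,y}$ of measure $\theta_j$, for $j\in[m]$ and $y\in[L]$. A gadget draws $y_1,\dots,y_m\in[L]$ independently and uniformly. Let $U_j$ be the complement of $\bigcup_{i<j}E_{i,y_i}$, so that $U_j$ has measure $A_j$. In stage $j=1,\dots,m$, the gadget presents the $L$ sets $U_j\cap E_{j,y}$, for $y=1,\dots,L$. The value of a collection of items is the measure of their union.

Call the item $(j,y_j)$ *hidden*. The $m$ hidden items have total value $1-A_{m+1}>1-\eta$. A gadget has length $mL$, so it is feasible to take the hidden items of all complete gadgets. We may thus set $c=(1-\eta)/(mL+1)$.

Nothing presented up to the end of stage $j$ depends on $y_j$. Each selected item is therefore hidden with conditional probability at most $1/L$. The selected hidden items contribute at most $n/L^2$ in expectation.

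Now list the other selected items of one gadget in order of arrival. Consider an item of stage $j$, and let $u$ be the product of the factors $1-\theta_i$ of the earlier items in the list. The sets $U_i$ are nested and the events are independent. Hence the marginal contribution of this item to the earlier ones is
$$A_j\theta_ju\ \le\ \frac{\theta_j(A_j^2+u^2)}2\ =\ \tau+\frac{\theta_ju^2}2.$$
After this item, $u^2$ decreases by $\theta_j(2-\theta_j)u^2\ge(2-\eta)\theta_ju^2$. A list of $r$ items therefore has value at most $\tau r+1/(4-2\eta)$.

There are at most $n/(mL)$ complete gadgets and at most $n/L$ selections. By (3),
$$\limsup_n\frac{\mathbb Ef(S_n)}n\le\frac1{mL}\Big(\frac1{2-\eta}+\frac mL\Big).$$
Taking $\eta$ small and then $L$ large proves the first part of Theorem 3.3. $\square$

### 7.2 General objectives

Fix a large integer $N$ and let $\delta=N^{-1/2}$. A gadget draws $J\in[N]$ with $\mathbb P[J\ge j]=N^{1-j}$. It presents the items $1,\dots,J$, followed by worthless items up to length $\ell=\max(N,L)$. A set with indicator vector $a$ has value
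$$\sum_jN^{j-N}a_j(1-y_j),\qquad\text{where } y_1=0,\quad y_{j+1}=(1-\delta)y_j+\delta a_j.$$
This function is nonnegative, since $y_j\le1$. It is a multilinear quadratic whose quadratic coefficients are nonpositive, so it is submodular. Item values are at most 1.

Taking only item $J$ gives expected value at least $(N-1)N^{1-N}$, and one item per gadget is feasible. By the law of large numbers, we may set $c=(N-1)N^{1-N}/(\ell+\frac12)$.

Condition on the history before a gadget, on its tag, and on the coins of the algorithm. Item $j$ reveals only that $J\ge j$, so the planned decisions $a_1,\dots,a_N$ are fixed. The expected value obtained from the gadget is $N^{1-N}\sum_ja_j(1-y_j)$.

Write $a_j=y_j+(y_{j+1}-y_j)/\delta$, and note that $|y_{j+1}-y_j|\le\delta$. Then
$$
\begin{aligned}
\sum_ja_j(1-y_j)&=\sum_jy_j(1-y_j)+\frac1{2\delta}\sum_j\Big[(1-y_j)^2-(1-y_{j+1})^2+(y_{j+1}-y_j)^2\Big]\\
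&\le\frac N4+\frac{1+N\delta^2}{2\delta}=\frac N4+\sqrt N.
\end{aligned}
$$
Hence $\limsup_n\mathbb Ef(S_n)/n\le c\,(N/4+\sqrt N)/(N-1)$. Taking $N$ large proves the second part of Theorem 3.3. $\square$

## 8 Conclusion

Anytime submodular selection with one evaluation per item does not require a random order. On stationary streams with integrable item values, the best ratios for large $L$ are $1/2$ for monotone objectives and $1/4$ for general ones, up to an additive $o(n)$. Under weak dependence the additive term disappears. Additional evaluations, memory, or knowledge of the law do not improve these constants. For the average guarantee of Theorem 3.5, our results place the best constant between $9/80$ and $1/2$, and we leave its value open.

## A Deferred Proofs

*Proof of Lemma 5.1.* Let $\Psi_i=R_ip_i=iR_ie^{-s_i/R_i}$. We pass from $\Psi_i$ to $\Psi_{i+1}$ in three steps.

1. Replace $s_i$ by $s_{i+1}=s_i+1/L-a_i$. For $|y|\le1$ we have $y\le e^y-1\le y+y^2$. So the change lies between $p_i(a_i-1/L)$ and $p_i(a_i-1/L)+p_i/R_i$.

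2. Replace $R_i$ by $R_{i+1}$. The derivative of $Re^{-s/R}$ in $R$ is $(1+y)e^{-y}$, where $y=s/R>0$. For every $Y\ge0$, this is at most $(1+Y)(e^{-y}+e^{-Y})$. Taking $Y=3\ln(i+8)$, the change lies between $0$ and $4(p_{i+1}+i^{-2})/\ln(i+8)$.

3. Replace the factor $i$ by $i+1$. The change is $p_{i+1}R_{i+1}/(i+1)$.

Hence there is a fixed sequence $\delta_i\to0$ such that
$$0\ \le\ \Psi_{i+1}-\Psi_i-p_i(a_i-1/L)\ \le\ \delta_i\,(p_i+p_{i+1}+i^{-2}). \tag{4}$$
Sum the upper bound over $i\le n$. All but finitely many $i$ have $\delta_i\le\epsilon/(4L)$. The others contribute a constant, since $p_i\le i$. We get
$$\Psi_{n+1}+\Big(1-\frac\epsilon2\Big)\frac1L\sum_{i\le n}p_i\le P_n+p_{n+1}+C',$$
where $C'$ depends only on $\epsilon$ and $L$. The lemma follows, because $p_{n+1}\le\Psi_{n+1}$ and $(1-\epsilon/2)^{-1}\le1+\epsilon$. $\square$

*Proof of Proposition 3.4.* We use a weighted coverage function with independent layers $h=1,2,\dots$. Let $t_h=4^{h^2}$, $n_h=Lt_h$ and $\alpha_h=2^{-h^2}$.

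Layer $h$ is a cycle of $n_h$ positions, and position $y$ has *level* $\lceil y/t_h\rceil$. Each position of level $j\le N$ is an element of the universe, with weight $\alpha_h2^{j-N}$. The layer draws a uniform starting position and an independent uniform $J_h\in[N]$.

Each arrival advances every layer by one position. In each layer $h$, the arriving item covers the current position if its level is at most $J_h$. With independent tags, this is a stationary stream, and $v_i\le\sum_h\alpha_h\le1$.

Consider $n=n_h$. Taking the positions of level $J_h$ shows that
$$\mathrm{OPT}_n\ge\alpha_ht_h2^{J_h-N}\ge2^{h^2-N}.$$
The earlier layers have total weight $O(N2^{(h-1)^2})$. The later layers contribute at most $t_h\sum_{h'>h}\alpha_{h'}=O(2^{h^2-2h})$ to any feasible set. Both are $o(\mathrm{OPT}_n)$ as $h\to\infty$.

With probability $1-N/L\ge1-1/N$, layer $h$ starts at a level above $N$. Condition on such a start, on the other layers, on the tags and on the coins. Let $b_j$ be the number of items that the algorithm selects at level $j$ of layer $h$, among the first $n$ items, when $J_h=N$. Then $\sum_jb_j\le t_h$.

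When $J_h=J$, the run is the same until level $J$ ends. So layer $h$ contributes at most $\sum_{j\le J}2^{j-J}b_j/t_h$ to the ratio. The average of this over $J\in[N]$ is at most $2/N$. Thus $\mathbb E[f(S_n)/\mathrm{OPT}_n]\le3/N+o(1)$ along $n=n_h$. $\square$

Finally, we prove the claim about exchangeable streams made in the introduction. The proof follows the pricing argument of Abdi et al. (2026).

**Proposition A.1.** *Let $f$ be monotone, and let the stream be infinite and exchangeable, with $\mathbb Ev_1^2<\infty$. For every $\epsilon>0$, PBS with $\kappa=1$ satisfies $\mathbb Ef(S_n)\ge(1-1/e-\epsilon)\,\mathbb E\,\mathrm{OPT}_n-O(1)$.*

*Proof.* Let $h=\mathbb E\,\mathrm{OPT}_n$, $G_i=\mathbb Ef(S_i)$ and $D_i=\mathbb E\sum_{j\le i}p_j(a_j-1/L)$.

Given the first $i-1$ items and the unordered set $\{x_i,\dots,x_{i+n-1}\}$, the item $x_i$ is uniform in that set. The best subset of that set of size at most $n/L$ has expected value $h$. By monotonicity and submodularity,
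$$\mathbb E(m_i-p_i)^+\ge\frac{h-G_{i-1}}n-\frac{\mathbb Ep_i}L.$$
The gain at step $i$ is at least $a_ip_i+(m_i-p_i)^+-z_i$. Thus $H_i=G_i-D_i$ satisfies
$$h-H_i\le\Big(1-\frac1n\Big)(h-H_{i-1})+\frac{D_{i-1}^+}n+\mathbb Ez_i.$$

We have $\sum_i\mathbb Ez_i\le e\,\mathbb Ev_1^2$. The lower bound in (4) gives $D_{i-1}\le\mathbb E\Psi_i\le R_n\mathbb Ep_i$ for $i\le n$. Since $R_n=o(n)$, Lemma 5.1 yields $\frac1n\sum_{i\le n}D_{i-1}^+=o(G_n+1)$. Hence $H_n\ge(1-1/e)h-o(G_n)-O(1)$.

Lemma 5.1, applied with $\epsilon/2$, also gives $D_n\ge-\epsilon G_n/2-O(1)$. The claim follows from $G_n=H_n+D_n$ and $G_n\le h$. $\square$
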